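# How Much Can Be Learned from the s Best Payoffs? Regret Exponents for the Max k-Armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold Ascent, the max k-armed bandit algorithm of Streeter and Smith, ignores the value of any payoff that is not among the $s$ best seen so far. We ask how well any algorithm can do with this information. We assume that payoffs are continuous, that the budget $n$ is known, and that beyond some point one arm's tail exceeds every other tail by at least a known factor $\rho>1$. Regret is the largest shortfall, relative to that arm, in the probability of exceeding a payoff level. Let $d(x)=x-1-\ln x$ and

$$\gamma_\rho(\kappa)=\min\left\{\kappa\, d(\rho),\ \frac{\kappa\, d(\rho^2)}{1+\kappa\, d(\rho^2)}\right\}.$$

For fixed $k$ and $s$, no such algorithm guarantees regret $O(n^{-\gamma})$ with $\gamma>\gamma_\rho(s/(k-1))$, even on Gumbel arms. For every $\varepsilon\in(0,1)$ and all sufficiently large $k$, a distribution-free algorithm attains the exponent $\gamma_\rho((1-\varepsilon)s/k)$. The optimal exponent is therefore determined in the limit of many arms, and it has a phase transition in $s/k$. For fixed $s$, the regret of Threshold Ascent itself need not tend to zero.

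## 1 Introduction

In the max k-armed bandit problem, a player has $n$ pulls to divide among $k\ge2$ arms. Each pull returns an independent sample from the unknown distribution of the chosen arm, and the player keeps only the largest payoff. The problem models the choice among randomized heuristics for a single optimization instance [6].

Streeter and Smith [15] proposed Threshold Ascent as an alternative to fitting extreme value distributions. It sets a threshold at the $s$-th best payoff so far, and favors the arms that have exceeded this threshold most frequently. It performed well on scheduling benchmarks, but came with no guarantee. In this paper we show how far it can be improved by changing the decision rule while keeping the threshold.

### 1.1 Motivations

Let $T$ be the $s$-th largest payoff received so far, with $T=-\infty$ until there are $s$ payoffs. A pull is a *hit* if its payoff exceeds the current $T$. A *top-$s$ algorithm* is told the payoff of each hit. Of any other pull, it learns only that it was not a hit. It may be randomized, may depend on $n$, and has unlimited memory.

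Threshold Ascent is a top-$s$ algorithm, whatever confidence interval it uses. (For continuous payoffs we let its grid width tend to zero.) The same feedback arises whenever a heuristic is given $T$ as a bound and abandons runs that cannot beat it.

*Example 1.* One arm pays the larger of two independent uniform draws from $[0,1]$. Each other arm pays a single uniform draw.

A player who sees all payoffs can identify the best arm in Example 1, with error probability $1/n$, in $O(k\ln n)$ pulls. For a top-$s$ algorithm, every hit makes later hits rarer, and $m$ pulls produce only about $s\ln m$ hits. Each further unit of evidence thus multiplies the time spent. We determine the resulting tradeoff.

Throughout, payoff distributions are continuous, $n\ge3$, and $p_i(t)$ is the probability that arm $i$ pays more than $t$. An instance is *$\rho$-separated* if there are an arm $i^*$ and a level $t_c$ with $p_{i^*}(t_c)>0$ such that

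$$p_{i^*}(t)\ge\rho\,p_i(t)\qquad\text{for all } t\ge t_c \text{ and all } i\ne i^*.$$

This is a quantitative form of the first criterion in [15, §1.1], and is essentially the dominating-tail condition of Baudry et al. [3]. It imposes no parametric form.

If $M$ is the largest payoff an algorithm obtains, its *regret* is

$$R=\sup_t\Big(\mathbb P[M\le t]-(1-p_{i^*}(t))^n\Big).$$

Regret is unchanged by increasing transformations of the payoffs. For payoffs in $[0,1]$, it bounds the loss in expected maximum relative to $i^*$.

Let $\Gamma(k,s,\rho)$ be the supremum of those $\gamma$ for which some top-$s$ algorithm has regret $O(n^{-\gamma})$ on every fixed $\rho$-separated instance.

### 1.2 Contributions

With $d$ and $\gamma_\rho$ as in the abstract, we prove the following.

1. For all $k$, $s$ and $\rho$, we have $\Gamma\le\gamma_\rho(s/(k-1))<1$ (Theorem 1). The hard instances satisfy both criteria of [15].
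2. For every $\varepsilon\in(0,1)$, all $k\ge C(\varepsilon,\rho)$ and all $s$, we have $\Gamma\ge\gamma_\rho((1-\varepsilon)s/k)$ (Theorem 3). The algorithm knows $\rho$ and $n$, and uses only whether each pull was a hit.
3. For all $k\ge2$ and $s\ge1$, the ratio $\Gamma/(1-\Gamma)$ is within constant factors of $s/k$, with constants depending only on $\rho$ (Theorems 1 and 2). In particular, $s=1$ already permits polynomially small regret. Threshold Ascent needs $s$ polynomial in $n$ to achieve this (§2.2).

### 1.3 Related Work

Cicirello and Smith [6] studied the problem for Gumbel payoffs. Carpentier and Valko [5] and Achab et al. [2] treated second-order Pareto tails, and Bhatt et al. [4] gave an algorithm based on robust statistics.

The closest upper bounds are those of Baudry et al. [3]. Under tail dominance, their QoMax-ETC algorithm identifies the best arm with polylogarithmic exploration and storage. It uses batch maxima that need not be among the best payoffs overall. Theorem 1 shows that some such additional information is necessary.

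Nishihara et al. [13] proved an impossibility result for arbitrary distributions, using instances whose best arm changes with the budget. David and Shimkin [7] proved PAC lower bounds. In both works all payoffs are observed. Abernethy et al. [1] studied censored bandits with externally supplied thresholds and a cumulative objective. Estimation from record-breaking observations of one population is classical [14]. We know of no earlier regret bounds for the class of top-$s$ algorithms.

Our lower bound uses the change-of-measure method of Lai and Robbins [11], in the form given by Garivier et al. [9]. Our algorithm borrows screening followed by selection from simulation optimization [12], and candidate verification from work such as [10]. Lemma 7 adapts the exponential representation of $s$-th record values [8].

## 2 A Lower Bound for Top-s Algorithms

An arm of *strength* $\lambda$ has distribution function $t^\lambda$ on $[0,1]$. The map $t\mapsto-\ln(-\ln t)$ turns it into a Gumbel arm with location $\ln\lambda$ and scale 1. Fix $1<r<r'$ and consider these instances.

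- In $I_j$, for $1\le j\le k$, arm $j$ has strength $r$ and the others have strength 1.
- In $I'_j$, for $2\le j\le k$, arm 1 has strength $r$, arm $j$ has strength $r'$, and the others have strength 1.

We also use a reference instance $I_0$, in which all arms have strength 1.

For $\lambda>\lambda'$, convexity of $y\mapsto y^{\lambda/\lambda'}$ shows that the tail ratio $(1-t^\lambda)/(1-t^{\lambda'})$ increases to $\lambda/\lambda'$ as $t\to1$. Hence the instances $I_j$ and $I'_j$ satisfy both criteria of [15]: one arm dominates, and its advantage grows with $t$. They are $\rho$-separated for every $\rho<\min\{r,r'/r\}$.

In this section $\kappa=s/(k-1)$, and $c$ denotes positive constants depending only on $r$ and $r'$.

### 2.1 Analysis

Lemma 1 reduces the problem to counting pulls of suboptimal arms. Lemma 2 limits the information such pulls provide. Lemmas 3 and 4 give the two terms of $\gamma_\rho$, and Theorem 1 combines them.

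We use a standard consequence of data processing [9].

**Change-of-measure inequality.** *For probability measures $\mathbb P,\mathbb P'$ and any event $E$,*

$$\mathbb P[E]\,\ln\frac1{\mathbb P'[E]}\le \mathrm{KL}(\mathbb P\|\mathbb P')+\ln2 .$$

**Fact 1.** *Let $\mathbb P$ and $\mathbb P'$ be the laws of a top-$s$ algorithm's history on two instances that differ only in arm $j$. If this arm has strength 1 under $\mathbb P$ and strength $\lambda$ under $\mathbb P'$, then*

$$\mathrm{KL}(\mathbb P\|\mathbb P')=d(\lambda)\;\mathbb E_{\mathbb P}[\text{number of hits of arm } j].$$

*This also holds if the algorithm may halt early.*

*Proof.* The threshold $T$ is determined by the history, and here we may take its initial value to be 0. Given the history, a pull of arm $j$ contributes divergence

$$T\ln\frac{T}{T^\lambda}-\int_T^1\ln(\lambda x^{\lambda-1})\,dx=(1-T)\,d(\lambda).$$

Under $\mathbb P$, that pull is a hit with probability $1-T$. The chain rule completes the proof. □

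Let $W$ be the number of pulls of suboptimal arms.

**Lemma 1.** *Given a top-$s$ algorithm $\mathcal A$, let $\mathcal A'$ be the top-$s$ algorithm that multiplies every observed payoff by $e^{-1/n}$ and passes it to $\mathcal A$. On each instance $I_j$ ($j\ge1$) and $I'_j$, the regret of $\mathcal A$ is at least $c\,\mathbb E_{\mathcal A'}[W]/n$.*

*Proof.* Let $t=e^{-1/n}$. If $X$ has strength $\lambda$, its density on $[0,t]$ is $t^\lambda$ times the density of $tX$. Multiplying these factors over the $n$ pulls gives

$$\mathbb P_{\mathcal A}[M\le t]=\mathbb E_{\mathcal A'}\big[t^{\sum_i\lambda_i n_i}\big],\tag{1}$$

where arm $i$ has strength $\lambda_i$ and is pulled $n_i$ times.

Let $\lambda^*\le r'$ be the largest strength, and let $\Delta=\min\{r-1,r'-r\}$. Then $\sum_i\lambda_in_i\le\lambda^*n-\Delta W$, so

$$R\ge e^{-\lambda^*}\,\mathbb E_{\mathcal A'}\big[e^{\Delta W/n}-1\big]\ge e^{-r'}\Delta\,\mathbb E_{\mathcal A'}[W]/n.\qquad\square$$

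It therefore suffices to bound $\mathbb E[W]$ for an arbitrary top-$s$ algorithm.

**Lemma 2.** *If an algorithm makes at most $w\ge1$ pulls of arms of strength 1, then these pulls yield at most $1+s\ln w$ hits in expectation.*

*Proof.* Supply the payoffs of these pulls, in order, from one sequence $U_1,U_2,\dots$ of independent uniform variables. The payoff $U_m$ can be a hit only if it is among the $s$ largest of $U_1,\dots,U_m$. This has probability $\min\{1,s/m\}$. Summing over $m\le w$ gives the bound. □

**Lemma 3.** *Every top-$s$ algorithm has regret at least $c\,n^{-\kappa d(r)}$ on one of $I_1,\dots,I_k$.*

*Proof.* Draw $j$ uniformly from $\{1,\dots,k\}$. Let $\mathbb P$ be the joint law of $j$ and a run on $I_0$, and let $\mathbb P'$ be the joint law of $j$ and a run on $I_j$. By Fact 1 and Lemma 2,

$$\mathrm{KL}(\mathbb P\|\mathbb P')\le d(r)(1+s\ln n)/k .$$

Let $E$ be the event that arm $j$ is pulled at most $n/2$ times. At most one arm is pulled more than $n/2$ times, so $\mathbb P[E]\ge1-1/k$. The change-of-measure inequality gives

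$$\ln\frac1{\mathbb P'[E]}\le\kappa d(r)\ln n+d(r)+2\ln2 .$$

Under $\mathbb P'$, the event $E$ implies $W\ge n/2$. Now apply Lemma 1. □

**Lemma 4.** *Let $\beta\in[0,1]$ satisfy $\kappa d(r')\beta\le1$. Every top-$s$ algorithm either has regret at least $c\,n^{\beta-1}/\ln n$ on $I_1$, or has regret at least $c\,n^{-\kappa d(r')\beta}$ on one of $I'_2,\dots,I'_k$.*

*Proof.* Let $E$ be the event that arms $2,\dots,k$ receive at most $n^\beta/2$ pulls in total. If $E$ fails on $I_1$ with probability at least $1/(2\ln n)$, then $\mathbb E[W]\ge n^\beta/(4\ln n)$. Lemma 1 then gives the first alternative.

Otherwise, halt the algorithm just before any pull that would violate $E$. The halted history determines whether $E$ occurs. By Lemma 2, on $I_1$ some arm $j\ge2$ has at most $(1+s\beta\ln n)/(k-1)$ expected hits in the halted run.

Let $\mathbb P$ and $\mathbb P'$ be the laws of the halted run on $I_1$ and $I'_j$. We have $1/\mathbb P[E]\le1+1/\ln n$, so Fact 1 gives

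$$
\begin{aligned}
\ln\frac1{\mathbb P'[E]}&\le\Big(1+\frac1{\ln n}\Big)\big(\kappa d(r')\beta\ln n+d(r')+\ln2\big)\\
&\le\kappa d(r')\beta\ln n+1+2d(r')+2\ln2 .
\end{aligned}
$$

Arm 1 is suboptimal in $I'_j$, so there $E$ implies $W\ge n/2$. Lemma 1 gives the second alternative. □

**Theorem 1.** *Let $r>1$ and $r'=r^2$. For all $k\ge2$, $s\ge1$ and $n\ge3$, every top-$s$ algorithm has regret at least*

$$\frac{c}{\ln n}\;n^{-\gamma_r(s/(k-1))}$$

*on one of $I_1,\dots,I_k,I'_2,\dots,I'_k$. Consequently $\Gamma(k,s,\rho)\le\gamma_\rho(s/(k-1))$.*

*Proof.* Apply Lemma 4 with $\beta=1/(1+\kappa d(r^2))$. Both of its alternatives then have exponent $\kappa d(r^2)/(1+\kappa d(r^2))$. Taking the stronger of this bound and Lemma 3 proves the first statement.

The instances are finite in number, do not depend on $n$, and are $\rho$-separated when $r>\rho$. Thus $\Gamma\le\gamma_r(\kappa)$ for every $r>\rho$. Let $r$ decrease to $\rho$. □

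### 2.2 Discussion

**Expected Maximum Payoff.** The bound extends to the usual regret in expected maximum on Gumbel arms. Equation (1), with payoffs multiplied by a general $t$, shows that the shortfall in probability is nonnegative at every level. The proof of Lemma 1 also works for each $t=e^{-x/n}$ with $x\in[1,2]$. These levels fill an interval of length $\ln2$ on the Gumbel scale. Summing over the $2k-1$ instances and integrating, we find that one of them loses at least $c\,n^{-\gamma_r(\kappa)}/(k\ln n)$ in expected maximum.

**No Uniformly Good Algorithm.** Fix $k$ and $s$, and let $\beta\to0$ in Lemma 4. An algorithm with regret at most $n^{-1+o(1)}$ on $I_1$ has worst regret $n^{-o(1)}$ over the instances $I'_j$. Wasting a subpolynomial number of pulls on every instance, which is possible in the classical problem [11], is impossible here.

**Threshold Ascent.** Threshold Ascent pulls each arm once, and then pulls an arm maximizing

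$$\frac{S_i+\alpha+\sqrt{2S_i\alpha+\alpha^2}}{n_i}.$$

Here $n_i$ counts the pulls of arm $i$ so far, $S_i<s$ counts its payoffs above $T$, and $\alpha=\ln(2nk/\delta)$ with $\delta\in(0,1]$. The numerator lies between $2\alpha$ and $2(s+\alpha)$.

Comparing indices at the last pull of $i^*$ shows that every other arm is pulled at least $\alpha(n-W-1)/(s+\alpha)$ times. Hence, on every run,

$$W\ge\frac{(n-1)(k-1)\alpha}{s+k\alpha}.$$

By Lemma 1, the regret on Example 1 is $\Omega(\min\{1,k\alpha/s\})$. This is bounded away from zero for fixed $s$. Regret $O(n^{-\gamma})$ with $\gamma>0$ requires $s=\Omega(kn^\gamma\ln n)$.

## 3 Screen and Confirm

Our algorithm searches for the best arm and then commits to it. If the budget runs out during the search, it simply stops. In the analysis we let the search continue to its end.

The search begins with a *burn-in* of

$$B=\lceil 8ks\ln n/p_0\rceil$$

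uniformly random pulls, where $p_0\in(0,1]$ is a parameter. Our bounds assume $p_{i^*}(t_c)\ge p_0$. The choice $p_0=1/\ln n$ covers any fixed instance once $n$ is large.

The rest of the search consists of stages. A *lottery* is a probability distribution on tickets, each of which names an arm. A *stage of length $m$* repeatedly draws a ticket from a fixed lottery and pulls its arm, until $m$ hits have occurred. We write $H_a$ for the number of hits credited to ticket $a$. There are two kinds of stage.

- **Runoff$(S,m)$.** Each arm in the set $S$ has a scoring ticket of probability $1/(2|S|)$. Each of the $k$ arms also has a non-scoring ticket of probability $1/(2k)$. The stage returns an arm of $S$ whose scoring ticket has the most hits.
- **Screen$(\hat\imath,m)$.** Ticket $i\in\{1,\dots,k\}$ names arm $i$ and has probability $1/(k+g)$. Ticket 0 names the candidate $\hat\imath$ and has probability $g/(k+g)$. Here $g<k$ is an integer parameter.

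Both lotteries pull every arm with probability at least $1/(2k)$. The parameters in the following procedure are set in the proof of Theorem 3.

> Procedure **ScreenAndConfirm**:
>
> 1. Perform the burn-in. Set $S\leftarrow\{1\}$, $\hat\imath\leftarrow1$ and $V\leftarrow0$.
> 2. While $V<\ell$, play a round:
>
>    (a) Run Screen$(\hat\imath,m)$. Add to $S$ the $g+1$ arms with the largest counts among $H_1,\dots,H_k$.
>
>    (b) Let $y=H_0/(g\rho')$ and $k'=k+\rho(g+1)$. The round *confirms* if $y\ge m/k'$ and at most $g$ of $H_1,\dots,H_k$ exceed $y$.
>
>    (c) Add $h_2$ to $V$ if the round confirms. Otherwise add $h_1$.
>
>    (d) Set $\hat\imath\leftarrow$ Runoff$(S,m')$.
> 3. Spend all remaining pulls on $\hat\imath$.

The variable $V$ measures the evidence that $S$ contains the best arm. A confirming round earns more, because an overlooked best arm would have to beat, by a factor $\rho$, a candidate that already appears to beat most arms by nearly that factor.

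### 3.1 Analysis

Lemma 5 is a tail bound for the counts in a stage, and Lemma 6 applies it to runoffs. Lemma 7 converts numbers of hits into regret. These give Theorem 2, which holds for all $k$. Lemma 8 analyzes screening and leads to Theorem 3.

The number of burn-in payoffs above $t_c$ is binomial with mean at least $8s\ln n$. By Chernoff's inequality, it is at least $s$ except with probability $1/n$. We then say that the burn-in *succeeds*, and $T>t_c$ from that point on. Lemmas 5, 6 and 8 are conditional on the history at the start of a stage that follows a successful burn-in.

Let ticket $a$ have probability $x_a$ and name arm $i(a)$. The threshold is constant between hits, so the next hit goes to ticket $a$ with probability

$$\pi_a=\frac{x_a\,p_{i(a)}(T)}{\sum_{a'}x_{a'}\,p_{i(a')}(T)}.$$

The denominator is almost surely positive, because payoffs are continuous.

**Lemma 5.** *Suppose real numbers $z_a$ satisfy $\sum_a\pi_a(e^{z_a}-1)\le-\beta$ for every possible $T\ge t_c$. Then, in a stage of length $m$, for every real $w$,*

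$$\mathbb P\Big[\sum_a z_aH_a\ge w\Big]\le e^{-\beta m-w}.$$

*Proof.* Each hit multiplies $\exp(\sum_az_aH_a)$ by a factor whose conditional mean is at most $1-\beta\le e^{-\beta}$. Apply Markov's inequality. □

From now on, let $b=(1-\rho^{-1/2})^2$.

**Lemma 6.** *If $i^*\in S$, then Runoff$(S,m)$ returns another arm with probability at most $|S|\exp(-bm/(2|S|))$.*

*Proof.* Consider the scoring tickets of $i^*$ and of another arm $j\in S$. They satisfy $\pi_{i^*}\ge1/(2|S|)$ and $\pi_j\le\pi_{i^*}/\rho$.

Take $z_j=\frac12\ln\rho$ and $z_{i^*}=-\frac12\ln\rho$. Here and below, unspecified coefficients are zero. Then $\sum_a\pi_a(e^{z_a}-1)\le-b\pi_{i^*}$. Lemma 5 with $w=0$ bounds $\mathbb P[H_j\ge H_{i^*}]$, and a union bound over $j$ completes the proof. □

**Lemma 7.** *Suppose that after the burn-in a search uses at most $P$ stages, containing $\sigma$ hits in total, and then commits to $\hat\imath$. For every $\ell>0$ and $\theta\in(0,\frac12]$,*

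$$R\le\mathbb P[\hat\imath\ne i^*]+e^{-\ell}+\frac Bn+\frac{(2k)^P(2B)^{1/\theta}}{n}\;\mathbb E\left[\sigma\exp\left(\frac{\ell/\theta+(1+\theta)\sigma}{s}\right)\right].$$

*Proof.* Let $\tau$ be the smaller of $n$ and the number of pulls in the search. If $\hat\imath=i^*$, the algorithm obtains $n-\tau$ fresh payoffs from $i^*$. For $x\in[0,1]$, the weighted AM–GM inequality gives $x^{n-\tau}\le x^n+\tau/n$. Taking $x=1-p_{i^*}(t)$ yields

$$R\le\mathbb P[\hat\imath\ne i^*]+\mathbb E[\tau]/n.\tag{2}$$

To bound $\tau$, let $G(t)$ be the probability that a pull from the current lottery pays more than $t$. During the burn-in the lottery is uniform. Define

$$\Psi=-\sum_X\ln G(X),$$

where $X$ ranges over the $s$ best payoffs so far. Since $T$ is the smallest of them, $1/G(T)\le e^{\Psi/s}$. We track $\Psi$ using three observations.

- For each burn-in payoff $X$, the value $G(X)$ is uniform on $[0,1]$. Let $\Psi_0$ be the value of $\Psi$ after the burn-in. Summing over all sets of $s$ payoffs gives $\mathbb E[e^{\theta\Psi_0}]\le B^s(1-\theta)^{-s}\le(2B)^s$.
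- A hit replaces $T$ by a payoff $X$ for which $G(X)/G(T)$ is uniform, given the past. Thus the $j$-th hit after the burn-in increases $\Psi$ by a variable $\xi_j$ that is conditionally standard exponential.
- A change of lottery increases $\Psi$ by at most $s\ln(2k)$. This is because every lottery satisfies $\frac1{2k}\sum_ip_i\le G\le\sum_ip_i$.

The process

$$(1-\theta)^j\exp\big(\theta(\Psi_0+\xi_1+\dots+\xi_j)\big),$$

stopped at $\sigma$, is a nonnegative martingale. By the maximal inequality, it ever exceeds $(2B)^se^\ell$ with probability at most $e^{-\ell}$. On that event we use $\tau\le n$.

Suppose instead that its value at some $j<\sigma$ is at most $(2B)^se^\ell$. Since $-\ln(1-\theta)\le\theta(1+\theta)$, the wait for hit $j+1$ has conditional mean

$$\frac1{G(T)}\le(2k)^P(2B)^{1/\theta}\exp\left(\frac{\ell/\theta+(1+\theta)j}{s}\right).$$

Both this supposition and the event $j<\sigma$ are determined before the wait begins. We may therefore sum over $j<\sigma$ and take expectations. Adding the burn-in and substituting in (2) proves the lemma. □

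**Theorem 2.** *For each $\rho>1$ there is a constant $C$ such that the following holds for all $k\ge2$, $s\ge1$, $n\ge3$ and $p_0\in(0,1]$. Some top-$s$ algorithm has regret at most*

$$B^C\,n^{-bs/(bs+4k)}$$

*on every $\rho$-separated instance with $p_{i^*}(t_c)\ge p_0$.*

*Proof.* Let $\ell=\frac{bs}{bs+4k}\ln n$. After the burn-in, hold one runoff among all $k$ arms, of length $\sigma=\lceil2k\ell/b\rceil$, and commit to the winner. By Lemma 6, $\mathbb P[\hat\imath\ne i^*]\le1/n+ke^{-\ell}$.

Apply Lemma 7 with $P=1$ and $\theta=\frac12$. Since $k/b\ge2$,

$$\frac{2\ell+\frac32\sigma}{s}\le\frac{4k\ell}{bs}+\frac32=\ln n-\ell+\frac32 .$$

Every term in the resulting bound is at most $B^{O(1)}e^{-\ell}$. □

We turn to screening. Fix $\rho'\in(1,\rho)$. The function $u\mapsto\rho(1-e^{-u/\rho'})-(e^u-1)$ vanishes at 0 and has positive derivative there. We may therefore fix $u>0$ at which its value $D_0$ is positive. Define

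$$D_1=\rho-1-g(\rho^{1/g}-1),\qquad D_2=g\rho'\ln\Big(1+\frac{\rho-1/\rho}{g}\Big)-2\ln\rho .$$

As $g\to\infty$ and $\rho'\to\rho$, these tend to $d(\rho)$ and $d(\rho^2)$ respectively. We say that a round *overlooks* $i^*$ if $i^*$ is not among the $g+1$ arms chosen in step 2(a).

**Lemma 8.** *Suppose $D_1,D_2>0$. In any round:*

1. *The probability of overlooking $i^*$ is at most $k^g e^{-D_1m/k'}$.*
2. *If $\hat\imath\ne i^*$, the probability of both overlooking $i^*$ and confirming is at most $e^{-D_2m/k'}$.*
3. *If $\hat\imath=i^*$, the probability of not confirming is at most $2k^ge^{-gD_0m/k'}$.*

*Proof.* Throughout the screening stage, $\pi_i\le\pi_{i^*}/\rho$ for each suboptimal arm $i$. Also,

$$\pi_{i^*}\ge\frac1{1+g+(k-1)/\rho}\ge\frac\rho{k'} .$$

*Part 1.* If $i^*$ is overlooked, some set $A$ of $g$ suboptimal arms has $\sum_{i\in A}H_i\ge gH_{i^*}$. For a fixed $A$, take $z_{i^*}=-\ln\rho$, and $z_i=(\ln\rho)/g$ for $i\in A$. Then

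$$\sum_a\pi_a(e^{z_a}-1)\le-\frac{\pi_{i^*}}\rho D_1\le-\frac{D_1}{k'} .$$

Apply Lemma 5 with $w=0$, and sum over the at most $k^g$ sets $A$.

*Part 2.* Here $\pi_0\le g\pi_{i^*}/\rho$. Take $z_{i^*}=-2\ln\rho$ and $z_0=\ln(1+(\rho-1/\rho)/g)$. Then

$$\pi_0(e^{z_0}-1)\le\pi_{i^*}(1-\rho^{-2})=-\pi_{i^*}(e^{z_{i^*}}-1),$$

so Lemma 5 applies with $\beta=0$. If the round confirms and overlooks $i^*$, then $H_{i^*}\le y$ and $y\ge m/k'$. Since $H_0=g\rho'y$, it follows that

$$z_0H_0+z_{i^*}H_{i^*}\ge D_2\,y\ge D_2m/k' .$$

Taking $w=D_2m/k'$ gives the bound.

*Part 3.* Here $\pi_0=g\pi_{i^*}\ge g\rho/k'$. Confirmation can fail in two ways.

The first is that $y<m/k'$. Take $z_0=-u/\rho'$ and $w=-ugm/k'$. Lemma 5 bounds the probability by

$$\exp\Big(-\frac{gm}{k'}\big(\rho(1-e^{-u/\rho'})-u\big)\Big)\le e^{-gD_0m/k'} .$$

The second is that more than $g$ counts exceed $y$. Then some set $A$ of $g$ suboptimal arms has $\sum_{i\in A}H_i\ge H_0/\rho'$. For a fixed $A$, take $z_0=-u/\rho'$, and $z_i=u$ for $i\in A$. Then

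$$\sum_a\pi_a(e^{z_a}-1)\le-\frac{g\pi_{i^*}}{\rho}D_0\le-\frac{gD_0}{k'}.$$

Apply Lemma 5 with $w=0$ and sum over $A$. □

**Theorem 3.** *For each $\rho>1$ and $\varepsilon\in(0,1)$ there is a constant $C$ such that the following holds for all $k\ge C$, $s\ge1$, $n\ge3$ and $p_0\in(0,1]$. With suitable parameters, ScreenAndConfirm has regret at most*

$$B^C\,n^{-\gamma_\rho((1-\varepsilon)s/k)}$$

*on every $\rho$-separated instance with $p_{i^*}(t_c)\ge p_0$. Consequently $\Gamma(k,s,\rho)\ge\gamma_\rho((1-\varepsilon)s/k)$ for $k\ge C$.*

*Proof.* Write $d_1=d(\rho)$, $d_2=d(\rho^2)$, $\kappa'=(1-\varepsilon)s/k$ and $\ell=\gamma_\rho(\kappa')\ln n$. The definition of $\gamma_\rho$ gives

$$\frac{\ell}{\kappa'd_1}\le\ln n,\qquad\frac{\ell}{\kappa'd_2}\le\ln n-\ell .\tag{3}$$

We choose constants in the following order. They depend only on $\rho$ and $\varepsilon$, as do all constants hidden in $O(\cdot)$.

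- Let $\eta=\varepsilon/4$ and $Q=2d_2/\eta$. Let $q_i=Q/((1-\eta)d_i)$ for $i=1,2$, so that $q_1\ge q_2\ge2/\eta$.
- Choose $\rho'$, and then $g$, so that $D_i\ge(1-\eta/2)d_i$ for $i=1,2$ and $gD_0\ge2Q$.
- Let $K=1+(g+1)\lceil q_1\rceil$.

We require $k$ to be large enough that $k>g$, $k/k'\ge1-\eta/2$ and $\eta k/Q\ge1/\eta+4K/b$. The remaining parameters are

$$h_i=\ell/q_i,\qquad m=\lceil k\ell/Q\rceil,\qquad m'=\lceil2K\ell/b\rceil .$$

The number $N$ of rounds is at most $\lceil q_1\rceil$, so $|S|\le K$. Our choices give $D_im/k'\ge h_i$ for $i=1,2$, and $gD_0m/k'\ge\ell$.

Call a run *faulty* if any of the following occurs:

- the burn-in fails;
- a runoff with $i^*\in S$ returns another arm;
- a round that starts with $\hat\imath=i^*$ does not confirm.

By Lemma 6 and part 3 of Lemma 8, a run is faulty with probability at most $B^{O(1)}e^{-\ell}$. We now prove two claims.

*Claim 1.* The final candidate satisfies $\mathbb P[\hat\imath\ne i^*]\le B^{O(1)}e^{-\ell}$.

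*Proof (of Claim 1).* Condition on a successful burn-in, and let $Z=e^V\,\mathbf 1\{i^*\notin S\}$. Initially $Z\le1$. While $i^*\notin S$, we have $\hat\imath\ne i^*$. By parts 1 and 2 of Lemma 8, a round multiplies $Z$ by a factor whose conditional mean is at most

$$e^{h_1}k^ge^{-h_1}+e^{h_2}e^{-h_2}\le2k^g .$$

The search ends with $V\ge\ell$. Hence it ends with $i^*\notin S$ with probability at most $(2k^g)^{\lceil q_1\rceil}e^{-\ell}$. If it ends with $i^*\in S$ and the run is not faulty, then $\hat\imath=i^*$. □

*Claim 2.* Let $v=(1+2\eta)k\ell/(Qs)$. Then $\mathbb E[e^{vN}]\le B^{O(1)}\,n\,e^{-\ell}$.

*Proof (of Claim 2).* We have $(1+\eta)(1+2\eta)/(1-\eta)\le1/(1-\varepsilon)$ and $2\le\eta q_i$. Therefore

$$v(q_i+2)\le\frac{\ell}{\kappa'd_i}\qquad(i=1,2).\tag{4}$$

Together with (3), this shows that $e^{vN}\le n$ on every run. Faulty runs thus contribute at most $B^{O(1)}ne^{-\ell}$.

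Consider a run that is not faulty. Let $J$ be the number of rounds that end with $i^*\notin S$, and let $f=\min\{1,J/q_1\}$. Every round from $J+2$ onward confirms. We show that

$$N\le fq_1+(1-f)q_2+2 .$$

This is immediate if $J\ge q_1$ or $N\le J+2$. Otherwise, the value of $V$ before the last round is at least $Jh_1+(N-J-2)h_2$. That value is less than $\ell$, which gives the inequality.

By (3) and (4),

$$vN\le f\ln n+(1-f)(\ln n-\ell)\le\ln n-\ell+Jh_1 .$$

By part 1 of Lemma 8, the burn-in succeeds and $J=j$ with probability at most $(k^ge^{-h_1})^j$. Runs that are not faulty therefore contribute at most $ne^{-\ell}\sum_{j=0}^{\lceil q_1\rceil}k^{gj}$. □

Finally, apply Lemma 7 with $\theta=\eta$, $P=2\lceil q_1\rceil$ and $\sigma=N(m+m')\le B^{O(1)}$. The last requirement on $k$ gives

$$\ell/\eta+(1+\eta)(m+m')\le(1+2\eta)k\ell/Q+4 .$$

Since $N\ge1$, the exponential in Lemma 7 is at most $e^{(v+4)N}$. As $N=O(1)$, Claims 1 and 2 give $R\le B^{O(1)}e^{-\ell}$.

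For the statement about $\Gamma$, take $p_0=1/\ln n$. Then $B$ is polylogarithmic in $n$ for fixed $k$ and $s$. □

## 4 Discussion

Theorems 1 and 3 show that $\Gamma(k,s,\rho)\to\gamma_\rho(\kappa)$ whenever $k\to\infty$ and $s/k\to\kappa$. Table 1 gives some values.

**Table 1.** The limiting optimal exponent for $\rho=2$.

| $s/k$ | 0.1 | 1 | 2 | 2.64 | 5 | 20 |
|---|---|---|---|---|---|---|
| Exponent | 0.031 | 0.307 | 0.614 | 0.810 | 0.890 | 0.970 |

**Why There Are Two Regimes.** The two terms of $\gamma_\rho$ cross at

$$\frac sk=\frac1{d(\rho)}-\frac1{d(\rho^2)},$$

which is about 2.64 when $\rho=2$. Below this point, regret is governed by the chance that the best arm never stands out. Above it, regret is governed by the cost of ruling out a still better arm once a good one has been found. Such an arm would be $\rho^2$ times as strong as the ordinary arms, which explains the term $d(\rho^2)$.

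**How Large $s$ Must Be.** Fix $k$ and $\rho$, and let $s$ grow with $n$. Regret $(\ln n)^{O(1)}/n$ is attainable on every $\rho$-separated instance if and only if

$$s=\Omega(\ln n/\ln\ln n).$$

For necessity, Theorem 1 with $r=2\rho$ forces $n^{1/(1+s\,d(r^2)/(k-1))}$ to be polylogarithmic. For sufficiency, apply Theorem 2 with $p_0=1/\ln n$ and with $\min\{s,\lceil\ln n\rceil\}$ in place of $s$. This is allowed because a top-$s$ algorithm can simulate any smaller value of $s$.

**Why the Algorithm Needs $\rho$.** The best exponents for different values of $\rho$ cannot in general be attained together. Take $\rho$ large, and then $s=k$ sufficiently large. Theorem 3 gives exponent $1-O(\rho^{-2})$.

Apply Lemma 4 to any algorithm with this exponent, using $r=2\rho$, $r'=4\rho$ and a suitable $\beta=O(\rho^{-2})$. The algorithm has exponent only $O(1/\rho)$ on some $I'_j$. These instances are $\frac32$-separated, so Theorem 2, tuned to $\frac32$, attains on them an exponent that is a positive absolute constant.

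## 5 Conclusions

We studied algorithms that, like Threshold Ascent, observe a payoff only when it is among the $s$ best so far. On continuous $\rho$-separated instances with $\rho$ and $n$ known, such algorithms can achieve polynomially small regret for every fixed $s$. They cannot guarantee the rate $n^{-1+o(1)}$ that is available when all payoffs are seen. In the limit of many arms, the optimal exponent is $\gamma_\rho(s/k)$.

For small $k$ we have determined $\Gamma/(1-\Gamma)$ only up to factors depending on $\rho$, and its exact value remains open. The constant $C$ in Theorem 3 is large, and we make no claim about performance at the budgets used in the experiments of [15].
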